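\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\own}{\mathrm{own}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\code}[1]{\langle #1\rangle}

\title{The Exponent of Lifted Probabilistic Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lifted inference exploits the symmetry among unnamed individuals to do better than grounding. We determine how much better it can do, for every parfactor structure over one population. The treewidth of the grounding always grows as $n^d$, where $n$ is the population size and $d$ is an integer. Lifted inference is polynomial for $d\le1$. For $d\ge2$ we have two main results. (1) A decidable test divides the structures into two classes. For the first we give an algorithm that takes time $2^{O(n^{d-1}\log n)}$, where ground inference takes $2^{\Theta(n^d)}$. (2) Under an exponential time hypothesis for unary inputs, the exponent $d-1$ is optimal for every structure in the first class, and the exponent $d$ of grounding is optimal for every structure in the second. We also show that for $d=1$, polylogarithmically many ring operations do not suffice unless $\oplus\mathrm P\subseteq\mathrm{P/poly}$.
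\end{abstract}

\section{Introduction}

Lifted probabilistic inference began with the parfactors of \citet{Poole03}. Counting was added by \citet{Braz05} and \citet{Milch08}. \citet{PBK11} lifted recursive conditioning \citep{Darwiche01} and measured the result against ground inference. They found that polynomial cost drops to polylogarithmic cost, and that for unary models exponential cost drops to polynomial cost. The question behind their work was whether anything can force an algorithm, in effect, to ground.

Later work has mostly asked whether inference is polynomial. It is for two logical variables \citep{VdB11} and several extensions \citep{Kazemi16,Kuzelka21}, and for models with a liftable decomposition tree \citep{Taghipour13}. \citet{Jaeger15} showed that it is not always polynomial if $\mathrm{NETIME}\neq\mathrm{ETIME}$. \citet{Beame15} constructed a $\#\mathrm P_1$-hard sentence with three variables, and \citet{Kuzelka26} one with two variables and a function symbol.

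These results leave the comparison with grounding open. A model that needs $2^{n^2}$ steps when grounded and $2^{n\log n}$ steps when lifted is not polynomial, yet it gains enormously from lifting. This paper determines which structures have such a gain and how large it is. Beyond the polynomial cases, lifting removes either one factor of $n$ from the exponent or none, and a finite test says which.

We consider exact inference only. As in the study of treewidth for propositional problems \citep{Marx10}, we fix the structure and take the worst case over ranges and tables. The lower bounds for $d\ge2$ apply to all algorithms. Their most delicate case counts matrices by row and column statistics. \citet{LiuMeng26} prove hardness for matrices with prescribed margins, also using congruences. There each row has its own margin, whereas our rows are interchangeable and our reduction must have nearly linear size.

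\section{Background}

There is one \textbf{population}, $[n]=\{1,\dots,n\}$. A \textbf{parametrized random variable} (PRV) is a functor applied to parameters. Named individuals can be split off and absorbed into functor names, so we omit constants. A \textbf{scope} is a nonempty list of PRVs, and a \textbf{structure} is a finite set of scopes.

A \textbf{model} gives each functor a finite range. It gives each scope a table of non-negative rationals for each \textbf{equality pattern}, that is, each partition of its parameters. Thus each piece produced by the preemptive shattering of \citet{PBK11} has its own table. A constraint $x\ne y$ is expressed by tables of ones on the patterns with $x=y$.

Substituting individuals for the parameters of a scope gives a \textbf{factor}, with the table of the resulting pattern. The ground random variables occurring in factors are \textbf{atoms}. Two atoms are adjacent if they share a factor. The \textbf{partition function} $Z_n$ is the sum, over all assignments to the atoms, of the product of the factors.

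Inference means computing $Z_n$ from $n$ and the tables, with structure and ranges fixed. Running times omit a factor polynomial in $n$ and the bit length of the tables. Ground inference, by variable elimination or recursive conditioning, is exponential in the treewidth of the adjacency graph.

For a fixed structure and ranges, $Z_n$ is a polynomial in the table entries that can be written down in $n^{O(1)}$ bits. All of the difficulty therefore lies in the single input $n$. We use a weak form of the exponential time hypothesis \citep{IP01}, transferred to such inputs.

\paragraph{Hypothesis U.} \emph{For every $\varepsilon>0$ there is a nondeterministic multitape Turing machine, running in time $O(N)$ on input $1^N$, whose accepting paths cannot be counted in time $O(2^{N^{1-\varepsilon}})$.}

\medskip
This holds if $\mathrm{NTIME}(2^m)\not\subseteq\mathrm{DTIME}(2^{2^{(1-\varepsilon)m}})$ for every $\varepsilon>0$, which is a quantitative strengthening of Jaeger's assumption. Our reductions themselves are unconditional.

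\section{Ground and Lifted Exponents}

We make our definitions in the grounding over an infinite population. In set expressions, an atom or factor stands for its set of individuals. Any map on individuals, injective or not, sends factors to factors.

A \textbf{walk} is a sequence of atoms, with a factor joining each consecutive pair. It \textbf{carries} a set $E$ if all its atoms contain $E$. A walk \textbf{from a factor} starts at an atom of that factor.

A \textbf{region} is, for some $r$, a connected component of the graph on the atoms with at least $r$ individuals. Its \textbf{core} $C$ is the set of individuals common to all its atoms. Its \textbf{base atoms} are those with the fewest individuals, and its \textbf{dimension} is $|\alpha\setminus C|$ for a base atom $\alpha$. The \textbf{ground exponent} $d$ is the largest dimension of a region. Regions of dimension $d$ are \textbf{critical}.

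\subsection{Movable individuals}

\begin{example}\label{ex:rook}
The \textbf{rook structure} of dimension $k$ has a $k$-ary functor $D$ and the scopes $\big(D(\bar x),D(\bar x[x_i/y])\big)$ for $i=1,\dots,k$. Here $[x/y]$ replaces $x$ by $y$. The atoms with $k$ individuals form a region with empty core, so $d=k$. For $k=2$ the atoms form a matrix. Apart from the diagonal, a column needs to remember only how often each value has occurred in it. So we can process the rows one at a time while keeping $O(n\log n)$ bits.
\end{example}

\begin{example}\label{ex:triangle}
Add a third PRV to each scope:
\[\big(D(x,y),D(x,z),P(y,z)\big),\qquad \big(D(y,x),D(z,x),Q(y,z)\big).\]
Still $d=2$. But now $P$ and $Q$ can tell each entry which entries are its neighbours, and counts no longer suffice.
\end{example}

\begin{example}\label{ex:private}
Use $P(x,y,z)$ and $Q(x,y,z)$ instead. Each row can still pair off its entries, but different rows cannot agree on the pairing. Summing out $P$ leaves a symmetric function of each row's off-diagonal entries, and counts suffice again.
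\end{example}

The following definition separates these cases. Let $d\ge2$, let $\alpha$ be a base atom of a critical region with core $C$, and let $y\notin\alpha$. An individual $x\in\alpha\setminus C$ is \textbf{movable} in $\alpha$ if from some one factor there are
\begin{itemize}
\item[(M1)] a walk that carries $\alpha$ and ends at the atom $\alpha$;
\item[(M2)] a walk that carries $\alpha[x/y]$ and ends at the atom $\alpha[x/y]$;
\item[(M3)] a walk that carries $\{x,y\}$ and ends at an atom missing some individual of $\alpha\setminus C$.
\end{itemize}
The \textbf{lifted exponent} $e$ is $d$ if, for some such $\alpha$, all of $\alpha\setminus C$ is movable. Otherwise $e=d-1$. Examples \ref{ex:rook} (for $k\ge 2$) and \ref{ex:private} have $e=d-1$, and Example \ref{ex:triangle} has $e=d$.

Both exponents are computable. Whether a walk in a region can lose a given individual is a reachability question on atoms with one marked individual, and there are finitely many of these up to renaming. Mapping everything outside $\alpha\cup\{y\}$ to $x$ preserves (M1)--(M3), so movability can be tested in the grounding over $\alpha\cup\{y\}$.

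\begin{theorem}\label{thm:main}
For every structure:
\begin{itemize}
\item[(a)] The treewidth of the grounding is bounded if $d=0$, and is $\Theta(n^d)$ otherwise.
\item[(b)] If $d=0$, inference takes $O(\log n)$ arithmetic operations. If $d=1$ it takes polynomial time.
\item[(c)] If $d\ge2$, inference takes time $2^{O(n^e\log n)}$ for all ranges.
\item[(d)] If $d\ge2$ and Hypothesis U holds, then for every $\varepsilon>0$ there are ranges for which no algorithm takes time $2^{O(n^{e-\varepsilon})}$.
\item[(e)] If $d=1$ and $\oplus\mathrm P\not\subseteq\mathrm{P/poly}$, there are ranges for which $Z_n$ has no circuits of size $(\log n)^{O(1)}$ built from table entries, integer constants, $+$, $-$ and $\times$.
\end{itemize}
\end{theorem}

Part (b) uses the known operations of \citet{PBK11} and \citet{Taghipour13}. The main results are (c) and (d).

\subsection{Conditioning on regions}

\begin{lemma}\label{lem:region}
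Let $K$ be a region with core $C$. Every permutation fixing $C$ pointwise maps $K$ to itself. Every atom adjacent to $K$ but not in $K$ has at most $d$ individuals outside $C$.
\end{lemma}
\begin{proof}
A permutation that fixes an atom of $K$ preserves $K$. Given $x,y\notin C$, take an atom of $K$ missing $x$, one missing $y$, and a new individual $z$. The swaps $(x\,z)$ and $(y\,z)$ preserve $K$, hence so does $(x\,y)$. Such swaps realize any permutation fixing $C$ on any given atom.

An adjacent atom $\delta\notin K$ has fewer individuals than the atoms of $K$. It is therefore a base atom of a region containing $K$, whose core lies inside $C$.
\end{proof}

The \textbf{background} of $K$ is the set of adjacent atoms outside $K$. Removing the base atoms of $K$ leaves its \textbf{subregions}. A \textbf{cluster} of $K$ is either a subregion with all factors that meet it, or a single factor that meets $K$ but no subregion. The \textbf{leaves} of a cluster are the atoms of its factors that are base or background atoms of $K$. Every cluster has a base leaf.

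For a population of size $n$, keep only the atoms and factors inside $[n]$. Let $Z_K$ be the sum, over assignments to $K$, of the product of the factors meeting $K$. It is a function of the background. The \textbf{value} of a cluster is its single factor, or $Z_{K'}$ for its subregion $K'$, and is a function of its leaves. Then
\begin{equation}\label{eq:rec}
Z_K=\sum_{\text{assignments to the base atoms}}\ \prod_{\text{clusters}}\text{value},
\end{equation}
and $Z_n$ is the product of $Z_K$ over the maximal regions. This recursion has bounded depth, and a region of dimension $k$ has $O(n^k)$ base atoms.

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Eliminating regions from the inside out gives width $O(n^d)$.

For the lower bound we use a standard flow argument. Let $K$ be critical, with $C\subseteq[n]$, and let $\mathcal A$ be the orbit of a base atom under permutations of $[n]\setminus C$. The pairs in $\mathcal A^2$ fall into boundedly many orbits. For each orbit fix, independently of $n$, a walk in $K$ joining a representative pair. Applying a random permutation gives a random walk of bounded length between a uniform pair of $\mathcal A^2$. Each of its atoms has at least $d$ individuals outside $C$, so it meets any given atom with probability $O(n^{-d})$.

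A graph of treewidth $w$ has a set of at most $w+1$ vertices whose removal leaves at most half of $\mathcal A$ in each component \citep{RS86}. The walk meets this set with probability at least $1/2$. Hence $w+1=\Omega(n^d)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
If $d\le1$, every base or background atom has at most one individual outside $C$. Colour each $u\notin C$ by the values of those atoms that contain it. By Lemma \ref{lem:region}, the product in (\ref{eq:rec}) depends only on the atoms inside $C$ and the number of individuals of each colour. So there are polynomially many distinct terms, with multinomial multiplicities.

If $d=0$, all leaves lie inside $C$ and there are boundedly many terms. The clusters fall into boundedly many orbits of equal value, as do the maximal regions. Each orbit costs one recursive call and one exponentiation by squaring.
\end{proof}

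\section{Lifted Search with Exponent $d-1$}

Evaluating (\ref{eq:rec}) directly proves Theorem \ref{thm:main}(c) when $e=d$. Now let $d\ge2$ and $e=d-1$. A region that is not critical needs $2^{O(n^{d-1})}$ steps and recursive calls. Since the depth is bounded, it remains to evaluate (\ref{eq:rec}) for a critical region $K$, with core $C$, in $2^{O(n^{d-1}\log n)}$ steps and recursive calls.

The \textbf{owners} $\own(\alpha)$ of a base atom $\alpha$ are the individuals of $\alpha\setminus C$ that are not movable. This set is nonempty, and it commutes with permutations fixing $C$. We will show that atoms with different owners interact only through a few counts.

\subsection{Threading individuals along a walk}

A walk from $f$ is \textbf{generic} if each of its factors shares with $f$ and the earlier factors only the individuals of the atom just before it. An individual that leaves a generic walk never returns. Any walk $\gamma_0,\dots,\gamma_m$ can be made generic by renaming, one factor at a time. This replaces $\gamma_i$ by a renamed copy $\gamma_i^*$ with $\gamma_i^*\cap f=\gamma_0\cap\dots\cap\gamma_i$. Here and in the next lemma, $f$ may also be just the atom $\gamma_0$.

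\begin{lemma}\label{lem:thread}
Take a generic walk from $f$ and a set $E\subseteq f$ such that $|E\setminus\gamma|\le|\gamma\setminus f|$ for each atom $\gamma$ of the walk. Then some map that fixes $f$ pointwise sends the walk to one that carries $E$.
\end{lemma}
\begin{proof}
Go along the walk, keeping for each $u\in E\setminus\gamma$ a distinct stand-in from $\gamma\setminus f$. When $u$ or its stand-in leaves, appoint an individual of $\gamma\setminus f$ that is not currently a stand-in. The inequality guarantees that there is one. Nobody returns, so nobody is appointed twice. Map each stand-in to the individual it stands for.
\end{proof}

Two base atoms are \textbf{linked} if they have the same individuals and are joined by a walk carrying all of them. Linked atoms have the same owners: append the joining walk to (M1), and its image under $[x/y]$ to (M2).

\begin{lemma}\label{lem:owners}
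If a walk in $K$ joins base atoms $\alpha$ and $\beta$, then some bijection $h:\beta\to\alpha$ fixes the individuals carried by the walk and maps $\own(\beta)$ onto $\own(\alpha)$.
\end{lemma}
\begin{proof}
Make the walk generic and apply Lemma \ref{lem:thread} with $E=f=\alpha$. This is allowed because $|\gamma|\ge|\alpha|$ throughout. The last atom becomes an image $h(\beta)$ that contains $\alpha$. So $h$ is a bijection and $h(\beta)$ is linked to $\alpha$.
\end{proof}

\subsection{Narrow clusters}

Call a cluster \textbf{narrow} if its base leaves do not all have the same owners. The next lemma justifies the name.

\begin{lemma}\label{lem:narrow}
Let $\Lambda$ be the intersection of the base leaves of a narrow cluster. Each base leaf consists of $\Lambda$ and a \textbf{petal} of $j\ge1$ further individuals. Then:
\begin{itemize}
\item[(i)] There is $\Lambda_0\subseteq\Lambda$ such that the owners of each base leaf are $\Lambda_0$ together with its petal.
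\item[(ii)] If $j=1$, every leaf has at most one individual outside $\Lambda$.
\item[(iii)] If $j\ge2$, there are exactly two petals, and they are disjoint. Every leaf lies within $\Lambda$ and one petal, or has at most one individual outside $\Lambda$.
\end{itemize}
\end{lemma}
\begin{proof}
Any two base leaves are joined by a walk in $K$ carrying $\Lambda$. For a single factor this is clear. For a subregion, $\Lambda$ lies in its core. Otherwise, swapping a member of $\Lambda$ with a new individual would preserve the cluster, by Lemma \ref{lem:region}, and remove that member from a base leaf.

By Lemma \ref{lem:owners}, each member of $\Lambda$ owns all base leaves or none. Since the cluster is narrow, there are base leaves $\alpha,\beta$ and an owner $x$ of $\alpha$ with $x\notin\beta$. Let $f$ be a factor of the cluster containing the atom $\alpha$, and put $A=\alpha\setminus C$.

\emph{Step 1: reaching the leaves from $f$.} Suppose the cluster has a subregion. For a leaf $\delta$, take a walk from $f$ through the subregion to $\delta$, and make it generic, with last atom $\delta^*$. Then $\delta^*\cap f\subseteq\delta$, and $\delta^*$, like $\delta$, has at most $d$ individuals outside $C$.

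Let $E_\delta$ consist of $d+1$ individuals of $f\setminus C$ that stay longest in this walk. Then $\delta^*\cap f\subseteq C\cup E_\delta$. Every earlier atom $\gamma$ has at least $d+1$ individuals outside $C$, and $(\gamma\cap f)\setminus C$ either contains $E_\delta$ or is contained in it. So $|E_\delta\setminus\gamma|\le|\gamma\setminus f|$, and Lemma \ref{lem:thread} gives:
\begin{itemize}
\item[$(*)$] Every $E\subseteq E_\delta$ with $|E\setminus\delta^*|\le|\delta^*\setminus f|$ is carried by a walk from $f$ to an image of $\delta^*$ under a map fixing $f$.
\end{itemize}
Apply this with $\delta=\beta$ to a $d$-element set $F\subseteq E_\beta$ that contains $(\beta^*\cap f)\setminus C$ and omits $x$. We obtain a walk from $f$ that carries $C\cup F$ and ends at a base atom $\beta'$ with exactly these individuals. If the cluster is a single factor, simply take $\beta'=\beta$, $F=\beta\setminus C$, and $\delta^*=\delta$ for all leaves. Put $\Lambda'=C\cup(A\cap F)$.

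\emph{Step 2: $A\setminus F\subseteq\own(\alpha)$.} Let $g$ be a map that fixes $\Lambda'$ and sends each of $A\setminus F$ and $F\setminus A$ bijectively onto $A\setminus F$. Applying $g$ to $f$ and the walk to $\beta'$ links $g(\alpha)$ with $g(\beta')$. The two bijections can be chosen independently, so all these atoms are linked to $\alpha$. Hence $\own(\alpha)$ is invariant under permutations of $A\setminus F$, and it contains $x\in A\setminus F$.

\emph{Step 3: forbidden pairs.} Call distinct $z,w\in f\setminus C$ a \emph{crossing pair} if $z\notin F$ and $w\notin A$. We claim that no walk from $f$ carries a crossing pair to an atom with at most $d$ individuals outside $C$.

Otherwise choose $g$ as in Step 2 with $g(z)=g(w)=x$. Obtain $g'$ from $g$ by redirecting to a new individual $y$ both $w$ and the member of $F\setminus A$ sent to $x$. The factor $g'(f)$ contains $g(\alpha)$, which is linked to $\alpha$. This gives (M1). The walk to $\beta'$ now ends at $g(\beta')[x/y]$, which is linked to $\alpha[x/y]$. This gives (M2). The supposed walk now carries $\{x,y\}$, so its last atom has at most $d-2$ of the other $d-1$ members of $A$. This gives (M3). So $x$ is movable, a contradiction.

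\emph{Step 4: the leaves.} Let $\delta$ be a leaf with at least two individuals outside $\Lambda'$. Then so is $\delta^*$. Suppose $\delta^*\not\subseteq f$. There is $u\in E_\delta\setminus\Lambda'$ such that $(*)$ applies to every pair $\{u,v\}\subseteq E_\delta$: any $u$ works if $|\delta^*\setminus f|\ge2$, and otherwise we take $u\in(\delta^*\cap f)\setminus\Lambda'$. Choose $v\in E_\delta$ outside $A$ if $u\in A$, outside $F$ if $u\in F$, and outside $\Lambda'\cup\{u\}$ otherwise. This is possible because $|E_\delta|=d+1$. Then $u,v$ form a crossing pair in some order, contrary to Step 3.

So $\delta^*\subseteq f$, and a walk from $f$ carries all of $\delta$. By Step 3, $\delta$ contains no crossing pair. As it has two individuals outside $\Lambda'$, it lies within $C\cup A$ or within $C\cup F$.

Base leaves have $|\Lambda'|+|A\setminus F|$ individuals. It follows that $\Lambda=\Lambda'$ and that (ii) and (iii) hold. Step 2 and Lemma \ref{lem:owners} give (i).
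\end{proof}

\subsection{Counting}

Fix $n$ and the values of the background. Partition the base atoms into \textbf{groups} by their owner sets. Owner sets are nonempty, so a group has $O(n^{d-1})$ atoms. A cluster that is not narrow involves only one group.

The \textbf{family} of a narrow cluster is its orbit under the permutations of $[n]\setminus\Lambda$. Since $|\Lambda\setminus C|=d-j$, there are $O(n^{d-j})$ families with petal size $j$.

Fix a family. The \textbf{type} of a tuple $\bar u$ of $j$ distinct individuals outside $\Lambda$ lists the values of the family's leaves within $\Lambda\cup\bar u$, with $u_1,\dots,u_j$ as placeholders. There are boundedly many types. By Lemma \ref{lem:narrow}(i), the type of $\bar u$ involves only one group.

A \textbf{tally} is the number of tuples of a given type that have given individuals in a given set of fewer than $j$ positions. A family has $O(n^{j-1})$ tallies, so there are $O(n^{d-1})$ tallies in all.

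\begin{lemma}\label{lem:tally}
The tallies of a family determine the product of the values of its clusters.
\end{lemma}
\begin{proof}
For $j=1$, Lemma \ref{lem:narrow}(ii) shows that the product is a symmetric function of the types of the individuals.

Let $j\ge2$, and let $\Phi(\bar u,\bar u')$ be the product over the family's clusters with petals $\bar u$ and $\bar u'$. By Lemma \ref{lem:narrow}(iii), it depends on the two types and, symmetrically, on the values of the leaves within $\Lambda\cup\{w\}$ for the remaining individuals $w$. These leaves are background. The multiset of their values is thus a fixed multiset, less the entries recorded in the two types. So $\Phi$ is a function of the two types.

It remains to count the disjoint pairs $(\bar u,\bar u')$ of given types. Use inclusion--exclusion over the partial matchings of positions on which the tuples agree. For a matching of size less than $j$, the number of agreeing pairs is a sum of products of two tallies. For a perfect matching, $\bar u'$ is a rearrangement of $\bar u$, so its type is determined by that of $\bar u$, and the number is a tally or zero. Finally, $\prod_{\bar u,\bar u'}\Phi$ is the $2(j!)^2$-th power of the required non-negative product.
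\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
The vector of all tallies is a sum of contributions, one from each group. Process the groups in turn. For each partial sum, store the total weight of the assignments that produce it, and one such assignment. To process a group, branch on its $2^{O(n^{d-1})}$ assignments and multiply in the values of its non-narrow clusters. At the end, multiply each stored weight by the product of the narrow clusters, evaluated recursively at the stored assignment, and add the results.

By Lemma \ref{lem:tally} this gives (\ref{eq:rec}). There are $O(n^{d-1})$ tallies, each at most $n^d$, so only $2^{O(n^{d-1}\log n)}$ vectors are stored.
\end{proof}

\section{Lower Bounds}

\begin{proposition}\label{prop:red}
Take a structure with $d\ge2$, a linear-time nondeterministic machine, and $0<\eta<1/4$. There are ranges for which the number of accepting paths on $1^N$ can be computed in polynomial time from values of $Z_n$ with $n=O(N^{1/e+6\eta})$.
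\end{proposition}

This implies Theorem \ref{thm:main}(d). We may assume $\varepsilon<1$. For small $\eta$ we have $(1/e+6\eta)(e-\varepsilon)<1-\varepsilon/(2e)$. Algorithms with time $2^{O(n^{e-\varepsilon})}$ for all ranges would therefore refute Hypothesis U.

\subsection{Tilings}

A \textbf{tiling system} has $H$ axes and a finite set of tiles. For each axis it says which pairs of tiles may be consecutive, and which tiles may come first or last. The next lemma uses the familiar method of verifying a computation by sorting \citep{GS89}.

\begin{lemma}\label{lem:tile}
There is a tiling system and, for each large $N$, a polynomial-time computable box whose tilings correspond bijectively to the accepting paths on $1^N$. The box has sides at most $N^\eta$ and volume $V\le N^{1+\eta}$.
\end{lemma}
\begin{proof}
Pad all paths to the same length $T=O(N)$, with $T\ge N$. Fix a large constant $h$. Let $s$ be the least power of two with $s^h>T$, and let $N_1,\dots,N_h$ be the base-$s$ digits of $N$. Take an array of identical processors with sides $s,s+N_1,\dots,s+N_h$. In a round, a processor exchanges $O(\log N)$ bits with its neighbours and computes for polylogarithmic time. By passing counters from the boundary, all processors learn their coordinates, $s$ and $N$ in $O(s)$ rounds.

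Number a subcube $[s]^h$ lexicographically. For $i\le T$, processor $i$ guesses, in a fixed encoding, the record of step $i$: its number, state, head positions and transition. Comparing consecutive records checks the states and head moves, and the first and last processors check the start and acceptance. For each tape, sort the records by head position and then time. Comparing consecutive records now checks that each symbol read is the one last written, or the initial one.

Bitonic sort \citep{Batcher68} has $O(\log^2N)$ stages. Each pairs processors whose numbers differ in one fixed bit, and so takes $O(s)$ rounds. All checks therefore take $O(s\log^2N)$ rounds. They pass for exactly one guess per accepting path.

Give each processor a tape of $s$ cells, and time each round by one sweep of a signal along it. The array becomes a cellular automaton that finishes within $s^3$ steps. Its only freedom is in the guessed bits of its initial state, where unused bits must be zero. Its successful space-time diagrams fill a box with sides at most $s^3$ and volume $O(s^{h+5})=O(N^{1+5/h})$. Taking the neighbourhoods of cells as tiles turns these diagrams bijectively into tilings.
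\end{proof}

From now on $X$ is the number of tilings of this box, and $s_a$ is its side along axis $a$.

\subsection{Wires}

Regard the individuals of a walk as parameters. Give each atom of the walk its own new component in the range of its functor. Let the tables require that consecutive components agree under every substitution. The common value then depends only on the parameters of any one atom, hence only on the carried parameters. Conversely, every function of the carried parameters gives exactly one solution. We call this a \textbf{wire}.

Tables depend on equality patterns, so they can impose a condition on exactly the instances of a given factor. They can also pin a component to a default value on atoms that do not use it. Several conditions are combined by multiplying tables.

\begin{lemma}\label{lem:rook}
Let $d\ge1$, and let $c$ be the size of the core of a critical region. For any range of the rook structure of dimension $d$, the given structure has ranges and tables with $Z_n=(Z_n^{\rm rook})^{n^c}$. Each table entry is zero or a monomial in the rook's entries.
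\end{lemma}
\begin{proof}
Let $\alpha$ be a base atom, with core individuals $\bar c$ and other individuals $\bar x$. We first show that (M1) and (M2) can be met for each $x_i$. Take a generic walk in the region from $\alpha$, stopped at the first atom missing $x_i$. Choose stand-ins for $E=\alpha$ as in Lemma \ref{lem:thread}. Apply that lemma's map, except that the stand-in for $x_i$, and all individuals outside $\alpha$ that are not stand-ins, go to $y$.

All atoms but the last now contain $\alpha$, and the last has exactly the individuals of $\alpha[x_i/y]$. Let $f_i$ be the last factor. Going backwards from $f_i$ gives (M1). Applying $[x_i/y]$ to the whole walk fixes its last atom and gives (M2).

Put a component $D(\bar c,\bar x)$ on $\alpha$. Run wires along both walks and equate them with $D$ at their ends. Then $f_i$ can read $D(\bar c,\bar x)$ and $D(\bar c,\bar x[x_i/y])$. It has one instance for each substitution for $\bar c,\bar x,y$. Give it the $i$-th rook table. The $n^c$ choices of $\bar c$ yield independent copies of the rook model.
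\end{proof}

By taking roots and interpolating, as in \citet{Beame15}, we obtain $Z_n^{\rm rook}$ as a polynomial in its table entries. We may therefore use entries from other rings, and prescribe how many atoms take each value.

\subsection{Exponent at least two}

\begin{proof}[Proof of Proposition \ref{prop:red} for $e\ge2$]
Write $\bar x=(x_1,\dots,x_e)$. We need an array $D(\bar x)$ and, for each $i$, a factor over $\bar x,y$ that reads $D(\bar x)$, $D(\bar x[x_i/y])$ and a further function $P_i$. The arguments of $P_i$ must include $x_i$ and $y$, and omit some $x_j$.

If $e=d$, wires along (M1)--(M3), taken within $\alpha\cup\{y\}$, provide exactly this. There are additional arguments $\bar c$, which we deal with at the end. If $e=d-1$, use the rook structure of dimension $e+1$ and call its last coordinate $y$. Its tables can make a component independent of any chosen coordinates. So one atom can hold components $D(\bar x)$, $D_i(\bar x[x_i/y])$ and $P_i(x_i,y)$. Requiring $D_i=D$ when $y=x_i$ makes each $D_i$ the same function as $D$.

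\emph{Binary relations.} For $l\ne l'$, give $D$ a component $B_{ll'}(x_l,x_{l'})$, forced to be independent of the other coordinates. In factor $i$, for each $l\ne i$, require
\[P_i=B_{il}(x_i,x_l)\ \text{ when }x_l=y,\qquad P_i=B_{li}(x_l,y)\ \text{ when }x_l=x_i.\]
As $P_i$ does not depend on $x_j$, the first condition gives $P_i=B_{ij}(x_i,y)$ everywhere. The other conditions give $B_{il}=B_{li}=B_{ij}$. So all these components are one arbitrary function $B$. Its range can encode any fixed list of unary and binary relations, with their converses. Each factor can now impose any quantifier-free condition on $\bar x,y$, which are at least three parameters.

\emph{The box.} Divide the axes into $e$ blocks, by adding each axis to the block of least volume so far. Each block has volume at most $V^{1/e}N^\eta$. Partition the population into a set $U_a$ of size $s_a$ for each axis, and a set $G_i$ of size equal to the volume of block $i$. Thus $n=O(N^{1/e+2\eta})$. Require that:
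\begin{itemize}
\item each $U_a$ is linearly ordered;
\item $\mathit{Next}$ holds only for consecutive elements, $\mathit{First}$ only for least elements, and $\mathit{Last}$ only for greatest elements;
\item for each axis $a$ of block $i$, a relation $\mathit{Coord}_a\subseteq G_i\times U_a$ gives each member of $G_i$ at most one coordinate.
\end{itemize}
These are universal conditions on three parameters. Prescribing the largest possible sizes for these relations makes $\mathit{Next}$, $\mathit{First}$ and $\mathit{Last}$ complete, and each $\mathit{Coord}_a$ a total function. A relation $\rho$ on $U_a$ is pulled back uniquely to $\rho''$ on $G_i$ by
\[\mathit{Coord}_a(x,u)\Rightarrow(\rho'(x,v)\Leftrightarrow\rho(u,v)),\qquad
\mathit{Coord}_a(y,v)\Rightarrow(\rho''(x,y)\Leftrightarrow\rho'(x,v)),\]
with $\rho',\rho''$ false elsewhere. Pull back equality, $\mathit{Next}$, $\mathit{First}$ and $\mathit{Last}$. Require that distinct members of $G_i$ differ in some coordinate. Each $G_i$ is then a copy of its block. All solutions $B$ are isomorphic and have no nontrivial automorphism, so there are exactly $n!$ of them.

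\emph{The tiles.} A last component of $D$ holds a tile on $G_1\times\dots\times G_e$ and is blank elsewhere. Factor $i$ checks the tiling rules along the axes of block $i$. The number of solutions with the prescribed sizes is $n!\,X$.

When $e=d$, the tiles are chosen separately for each $\bar c$. The function $B$ depends just on the $c'$ members of $\bar c$ that are arguments of every $P_i$. Weight the relations by indeterminates, so that a monomial $w(B)$ records their sizes. Then
\[Z_n=\Big(\sum_B w(B)\,X(B)^{n^{c-c'}}\Big)^{n^{c'}},\]
where $X(B)$ counts the valid tile components given $B$. Taking a root and interpolating yields the coefficient $n!\,X^{n^{c-c'}}$, and hence $X$.
\end{proof}

\subsection{Exponent one}

Here we have only the rook structure of dimension two, so entries cannot name their neighbours. Instead the columns will guess a tiling. Each row will compute the same random linear combination of its defects modulo a prime.

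\begin{proof}[Proof of Proposition \ref{prop:red} for $e=1$]
\emph{Tests.} A \textbf{placement} is a position of the box together with a tile. A \textbf{test} is a set of placements, and a list passes it if it contains one of them. We use these tests:
\begin{itemize}
\item for each position, all placements there;
\item for each face and each position on it, the placements there that the face allows;
\item for consecutive positions $u,u'$ and a forbidden pair $\tau,\tau'$, the placements of a tile other than $\tau$ at $u$ or other than $\tau'$ at $u'$.
\end{itemize}
A list of $V$ placements passes all tests exactly when it lists a tiling. There are $J=O(V)$ tests, of boundedly many kinds. A test $t=(u,\kappa)$ of kind $\kappa$ has a position $u$ in a sub-box depending on $\kappa$. It consists of the placements $(u+o,\tau)$ for $(o,\tau)$ in a fixed set $I_\kappa$.

\emph{One equation.} Take a prime $p$ with $N^\eta<p=O(N^\eta)$ and a constant integer $b\ge H+3+6/\eta$. Let $\zeta$ generate the multiplicative group of $\mathbb F=\mathbb F_{p^b}$. For $u\in\{0,\dots,p-1\}^{b-1}$ put $\code u=\zeta^{\sum_a u_ap^{a-1}}$, padding shorter vectors with zeros. This code is injective. Number the kinds and put $\xi_t=\code{u,\kappa}$.

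There will be $V$ \textbf{data columns}, each choosing a placement $(v,\tau)$. There will also be $M$ \textbf{mixing columns}. Mixing column $y$ chooses $c_y\in\{0,1,\zeta,\dots,\zeta^{b-1}\}$ and $\omega_y=\code{v,1}$ with $v\in\{0,\dots,p-1\}^{b-2}$. No $\omega_y$ equals any $\xi_t$. Define
\[E_t=\prod_{\text{data columns }(v,\tau)}\ \prod_{o:\,(o,\tau)\in I_\kappa}\big(\code{u+o}-\code v\big),\qquad
\lambda_t=\sum_y c_y\prod_{y'\ne y}(\xi_t-\omega_{y'}),\]
\[L=\sum_t m_t\,\Tr(E_t\lambda_t)\in\mathbb F_p,\]
where $\Tr(z)=\sum_{i=0}^{b-1}z^{p^i}$ and the integers $m_t$, defined next, are prime to $p$. Note that $E_t=0$ exactly when the data columns pass test $t$.

\emph{Computing powers of $L$.} Components that are constant along rows, or along columns, divide the matrix into classes. We prescribe the class sizes and divide out the known multinomial factors. Besides the columns above there are $q$ \textbf{test rows}, and boundedly many classes of \textbf{supply} rows and columns, each of size less than $p$. Everything unused is pinned.

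A test row chooses a kind $\kappa$ and an index $i\in\{0,\dots,b-1\}$. It holds a free bit in each column of the supply classes reserved for $\kappa$, one class per axis. The numbers of ones, plus a fixed offset, give $u$. So test $t$ arises in $m_t$ ways, where $m_t$ is a product of binomial coefficients with upper entry less than $p$. In the same way a column obtains $v$ from free bits in supply rows. Data columns use classes of size $s_a-1$, and mixing columns use classes of size $p-1$.

Consider the entry in a test row and a data or mixing column. It chooses one of the boundedly many monomials in that column's factor of $E_t$, or in $\xi_t-\omega_y$. Such a monomial has the form $\mu_0\prod_a\mu_a^{u_a}\prod_a\nu_a^{v_a}$, with the offset absorbed into $\mu_0$. We give the entry weight $\mu_0$, weight $\mu_a$ against each one-bit of class $a$ in its row, and weight $\nu_a$ against each one-bit of class $a$ in its column.

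An entry of a mixing column may instead be \emph{marked}, with weight $c_y$. We allow at most one mark per test row and prescribe $q$ marks in all. In a row with index $i$, all weights are raised to the power $p^i$. Finally we lift the weights to a ring $\mathcal R=\mathbb Z[z]/(\chi)$, where $\chi$ is monic and $\mathcal R/p\mathcal R=\mathbb F$.

Given the choices of the columns, including their supply bits, the test rows are independent. Each contributes the same sum $\tilde L\in\mathcal R$, and $\tilde L\equiv L\pmod p$. So the rook model computes $\sum\tilde L^q$, summed over the column choices, with $n=O(q+V+M+p)$.

\emph{Counting zeros.} There are $W_0=2^{O(pV)}$ choices for the data columns and $W_1=2^{O(pM)}$ for the mixing columns. Take $r=O(p(V+M))$ with $p^r>W_0W_1$. We use a modulus-amplifying polynomial \citep{Toda91,BT94}:
\[\Psi(z)=\sum_{i=r}^{2r-1}\binom{2r-1}{i}(1-z^{p-1})^i\,z^{(p-1)(2r-1-i)}.\]
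If $L\ne0$, every term of $\Psi(\tilde L)$ is divisible by $p^r$. If $L=0$, so is every omitted term with $i<r$, and $\Psi(\tilde L)\equiv1\pmod{p^r}$. Hence $\sum\Psi(\tilde L)$ modulo $p^r$ gives the exact number of choices with $L=0$. It needs only $q<2pr$.

\emph{Isolating the tilings.} If the data columns list a tiling then $L=0$. Otherwise fix them, and let the mixing choices be uniformly random. We claim that
\begin{equation}\label{eq:mix}
|\Pr[L=0]-1/p|\le 2^{-\Omega(M/p^2)}\qquad\text{if }4J\le M\le N^2.
\end{equation}
Write $L=\sum_y\Tr(c_yQ(\omega_y))$, where
\[Q(z)=\sum_t\frac{m_tE_t\prod_y(\xi_t-\omega_y)}{\xi_t-z}.\]
The $\xi_t$ are distinct and some numerator is nonzero, so $Q$ has fewer than $J$ zeros.

A sum of $p-1$ fair bits takes any value with probability at most $p^{-1/2}$. So $\omega_y$ takes any value with probability at most $p^{-(b-2)/2}\le N^{-3}\le1/(16M)$. The probability that at least $M/2$ columns repeat an earlier value is then at most $2^M16^{-M/2}=2^{-M}$. Outside this event, $Q(\omega_y)\neq0$ for at least $M/2-J\ge M/4$ columns.

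For each such column, $\Tr(c_yQ(\omega_y))$ is not constant in $c_y$, because the $b+1$ choices consist of zero and a basis. Its nontrivial Fourier coefficients therefore have modulus at most $1-\Omega(p^{-2})$. Given the $\omega_y$, the $c_y$ are independent, and (\ref{eq:mix}) follows.

Let $Y$ be the number of data choices that list a tiling. Take $M$ to be a sufficiently large constant multiple of $p^3V$. By (\ref{eq:mix}), the number of choices with $L=0$, divided by $W_1$, is within $1/10$ of $Y+(W_0-Y)/p$. Rounding gives $Y$. A tiling uses each position once, so
\[Y=X\cdot V!\prod_{v}\prod_a\binom{s_a-1}{v_a},\]
where $v$ ranges over the box. This gives $X$, with $n=O(pr)=O(p^5V)=O(N^{1+6\eta})$.
\end{proof}

\subsection{Polylogarithmic time}

\begin{proof}[Proof of Theorem \ref{thm:main}(e)]
The rook model of dimension one computes
\[\sum_{\bar k}\binom{n}{\bar k}\prod_{a,a'}\phi_{aa'}^{k_ak_{a'}}\prod_a\psi_a^{k_a},\]
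where $k_a$ individuals take the value $a$, and $\phi,\psi$ are arbitrary. Take $n=2^\ell-1$ and evaluate in $\mathbb F_{2^\ell}$, with a multiplicative generator $\zeta$ as advice. By Lucas's theorem, the multinomial coefficient is odd exactly when the binary expansions of the $k_a$ partition the $\ell$ bit positions. So the sum runs over words of length $\ell$, and the bits of $k_a$ mark the positions of the letter $a$.

Let $t(\bar k)$ be an affine form with integer coefficients. Add a free bit to each letter. These bits spell a number $k'\in\{0,\dots,n\}$, and the weight $\zeta^{k't(\bar k)}$ has the permitted form. Its sum over $k'$ is $0$ if $t(\bar k)\equiv0\pmod n$, and $1$ otherwise. By inclusion--exclusion, boundedly many evaluations give the parity of the number of words satisfying any fixed number of such congruences. Each evaluation is $0$ or $1$, so the power $n^c$ in Lemma \ref{lem:rook} does no harm.

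For a set $A$ of letters write $k_A=\sum_{a\in A}k_a$. Reserve the first position for a letter $\#$ by requiring $k_\#\equiv1$. For sets not containing $\#$, the congruence $k_A\equiv2^ik_{A'}$ says that the positions of $A$ are a cyclic shift of those of $A'$. A congruence $k_A\equiv\text{constant}$ fixes the positions of $A$.

Write the Cook--Levin tableau of a fixed $\oplus\mathrm P$-complete machine row by row, with blank padding. Let a letter be a legal neighbourhood of a cell, with $\#$ a copy of the blank one. Shifts make the neighbourhoods agree. Constants fix the input, the extent of the tableau and acceptance. The number of letters and congruences is fixed, and $\ell$ is polynomial in the input length. Circuits of size $\ell^{O(1)}$ for $Z_n$ would thus give $\oplus\mathrm P\subseteq\mathrm{P/poly}$.
\end{proof}

\section{Conclusion}

For one population, the comparison between lifted and ground inference has four cases:
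\begin{itemize}
\item If $d=0$, lifting turns polynomial cost into logarithmic cost.
\item If $d=1$, it turns $2^{\Theta(n)}$ into polynomial cost.
\item If $d\ge2$ and every base atom of every critical region has an owner, it turns $2^{\Theta(n^d)}$ into $2^{O(n^{d-1}\log n)}$. Under Hypothesis U the exponent $d-1$ is optimal.
\item Otherwise, under Hypothesis U, no algorithm has a better exponent than grounding.
\end{itemize}
The last case identifies what forces grounding: individuals can be moved, in every coordinate, by a relation that different parts of the model share.

The lower bounds are worst-case statements about a structure. They take the tables as input, let them depend on equality patterns, and use ranges that grow as $\varepsilon$ shrinks. Particular tables can be much easier. With several disjoint populations new symmetries appear, since a tuple of parameters may behave as a single parameter, and the exponent in that setting remains open.

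\end{document}
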